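# WHICH GEOMETRIES CAN BE DECLARED: A GAUSSIAN REFLECTION PRINCIPLE FOR TIED READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Geometric Prior Bottleneck (GPB) uses one set of anchors as both prior means and classifier prototypes. Its mean readout is Bayes-optimal when the anchors form an orthogonal frame. We determine every finite geometry with such a guarantee. At any one compression strength and any one positive level of isotropic noise, the readout is a Bayes rule for some loss exactly when the anchors form an orthogonal product of collinear sets and an orbit of a finite reflection group. For equal-radius anchors, finitely many dummy classes can make the readout optimal for squared anchor distance exactly when the reflections in its decision walls generate a finite group. This last statement is false for a noiseless encoder. Both results follow from a new reflection principle: if a Gaussian-smoothed log-sum-exp has constant normal derivative on a hyperplane, then the exponential sum is mirror-symmetric up to a one-variable factor.

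## 1 INTRODUCTION

A label geometry has two jobs. It records which classes are similar, and it supplies a rule for predicting them.

GPB (Anonymous, 2027) gives both jobs to the means of a label-conditional Gaussian prior. Its classifier uses an orthogonal frame, and its regressor uses an axis. For the frame, the authors prove that the anchor nearest to the optimal posterior mean is the Bayes label, at every compression strength and every isotropic noise level. They identify anchors that express semantic similarity as the main direction for further work.

Yet semantic anchors should not be judged by 0–1 loss, since their purpose is to make some mistakes cheaper than others. The fair question leaves the loss free: *for which anchors is the tied readout a Bayes rule for anything?*

We answer this by studying what the noise in the bottleneck does to a decision boundary. Optimality makes one Gaussian average constant along that boundary. For a general function this is a weak condition. For the logarithm of an exponential sum, we show that it forces a mirror symmetry.

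Our contributions are: (i) a Gaussian reflection principle for arbitrary softmax heads at a single noise level; (ii) a classification of the geometries and score priors whose tied readout is a Bayes rule; (iii) an exact criterion for repairing an equal-radius geometry with dummy classes, and an example showing that noise causes the obstruction; and (iv) the sharp worst-case excess risk over all geometries. Notation is in Appendix A.1, proofs in Appendix A.2, and related work in Appendix A.3.

## 2 METHOD

### 2.1 Limitations of arbitrary declared geometry

Let $M=\{m_1,\dots,m_K\}$ be distinct anchors, $K\ge2$, with convex hull $P$. Rescale the prior variance to one. Directions orthogonal to $P$ do not affect prediction, so we assume that $M$ affinely spans $\mathbb R^d$. The tied scores are $-\|z-m_k\|^2/2+\log\pi_k$, with $\pi_k=1$ unless stated otherwise. Put

$$F(z)=\sum_k w_ke^{\langle m_k,z\rangle},\qquad w_k=\pi_ke^{-\|m_k\|^2/2},\qquad A=\log F,\qquad A_s(z)=\mathbb E\,A(z+s\xi),$$

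where $\xi$ is standard Gaussian.

As in Corollary A.1 of the GPB paper, the posterior is $\mathcal N(\mu,s^2I)$ with fixed $s$ and unrestricted mean. At an input with label distribution $\eta$, let $\bar m=\sum_k\eta_km_k$. Cross-entropy plus $\beta>0$ times the conditional KL equals, up to a constant,

$$A_s(\mu)+\tfrac\beta2\|\mu\|^2-(1+\beta)\langle\bar m,\mu\rangle .$$

Its minimizer $\mu^\star$ solves

$$T(\mu^\star)=\bar m,\qquad T(z)=\frac{\nabla A_s(z)+\beta z}{1+\beta}. \tag{1}$$

The map $T$ is the gradient of an analytic, strongly convex function, so it is a homeomorphism of $\mathbb R^d$. Since $\nabla A_s(z)\in\operatorname{int}P$, we have $T(P)\subset\operatorname{int}P$.

A *loss* is a real $K\times K$ matrix $L$ with distinct rows; this excludes trivial cases such as $L=0$. The readout is *Bayes for $L$* if, for every $\eta$, each label $j$ with maximal score at $\mu^\star$ minimizes $\sum_kL(j,k)\eta_k$. The *declared loss* is $\|m_j-m_k\|^2$. Its Bayes labels are the anchors nearest to $\bar m$.

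**Proposition 2.1 (Worst-case excess risk).** *For anchors of diameter $D$, the excess declared risk of the readout is at most $D^2/(1+\beta)$. For every $\beta$ and $s$, two-level hierarchies come arbitrarily close to this bound.*

At weak compression, a semantic geometry can therefore incur almost the largest possible excess risk.

### 2.2 What posterior noise forces

**Theorem 2.2 (Gaussian reflection principle).** *Let the weights $w_k$ be arbitrary positive numbers, and fix $s>0$. Let $H$ be a hyperplane with unit normal $n$ and reflection $\sigma$.*

(a) Symmetry of the head. *The derivative $\partial_nA_s$ is constant on $H$ if and only if*

$$F(z)/F(\sigma z)\ \text{ depends only on }\ \langle n,z\rangle. \tag{2}$$

(b) Symmetry of the anchors. *In that case $P$ is symmetric in a hyperplane parallel to $H$.*

Both parts fail at $s=0$ (Section 3.3). The proof continues the Gaussian average into the complex domain. Each zero of $F$ that crosses the contour leaves a Gaussian residue, which only its mirror image can cancel.

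### 2.3 Which geometries can be declared

An *axis* is a finite subset of a line, with any spacing. A *reflection orbit* is the orbit of a point under a finite group generated by Euclidean reflections; a single point is allowed. An *orthogonal product* is a Cartesian product of sets in mutually orthogonal subspaces, up to translation.

**Theorem 2.3 (Classification).** *Fix $s>0$.*

(a) Any loss. *Fix $\beta>0$. The readout is Bayes for some loss if and only if $M$ is an orthogonal product of a reflection orbit and zero or more axes.*

(b) The declared loss. *Fix $\beta>0$. The readout is Bayes for the declared loss if and only if $M$ is a reflection orbit.*

(c) Arbitrary score priors. *Let $\pi$ be positive and such that each class has the unique maximal score somewhere. The readout is Bayes for some loss at each $\beta>0$ if and only if $M$ is a product as in (a), $\pi$ factorizes over that product, and $\log\pi$ is affine on the orbit factor.*

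The two shapes used by GPB are thus instances of the only two kinds of building block. The conditions in (a) and (b) involve neither $\beta$ nor $s$, so tuning these cannot rescue any other geometry.

One might instead enlarge the head. A *padding* adds finitely many terms to $F$, with arbitrary positive weights and with anchors in the affine hull of $M$. These dummy classes enter the softmax normalizer but are never observed or predicted, and Eq. (1) still holds. A *wall* is a facet of the Voronoi diagram of $M$ that meets $\operatorname{int}P$. Let $W_M$ be the group generated by the reflections in the walls.

**Theorem 2.4 (Repair by dummy classes).** *Let $M$ lie on a sphere, and fix $\beta,s>0$. Some padding makes the readout Bayes for the declared loss if and only if $W_M$ is finite. In that case, completing $M$ to its $W_M$-orbit with uniform score priors works for all $\beta$ and $s$.*

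## 3 EXAMPLES

We apply the theorems to three questions. **(RQ1)** Which tasks admit an exact tied readout? **(RQ2)** Can a class hierarchy be declared? **(RQ3)** Does the noise matter?

### 3.1 Admissible geometries

| Anchors | Loss for which the readout is Bayes |
|---|---|
| Orthogonal frame or regular simplex | 0–1 |
| Product of regular simplices | Weighted Hamming loss on attributes |
| Indicators of all $r$-element subsets | Size of the symmetric difference |
| Permutations of $(1,\dots,r)$ | Spearman's squared rank distance |
| Regular polygon | One minus the cosine of the angular error |
| Axis with at least three points | An ordinal loss whose thresholds move with $\beta$ |

### 3.2 Semantic frames

Suppose the anchors are affinely independent, as generic anchors are when the latent dimension is at least $K-1$. Then *the readout is Bayes for some loss only if they form a regular simplex*.

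Indeed, $M$ contains no rectangle and no three collinear points, so it must be a reflection orbit. Each reflection exchanges just one pair of anchors, since two pairs would have parallel differences. A transitive group generated by transpositions is the full symmetric group, so all distances agree.

Now suppose also that the distances are ultrametric, as in hierarchy-aware frames (Liang & Davis, 2023), and that $K\ge6$. Then *unless all distances agree, no padding makes the readout Bayes for the declared loss*.

To see this, note that the anchors lie on a sphere and every anchor triangle is acute. Hence every pair shares a wall (Appendix A.2.2), and $W_M$ is irreducible of rank $K-1\ge5$. If finite, it has type A, B, D or E (Humphreys, 1990, Chapter 2). Acute angles between roots of these types are $45^\circ$ or $60^\circ$. The three angles of each triangle must therefore all be $60^\circ$.

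### 3.3 Noise causes the obstruction

Take anchors $0,e,e'$, where $e,e'$ are unit vectors at an angle $\theta\in(\pi/2,2\pi/3)$. The triangle is obtuse, so its only walls lie in the bisectors of $[0,e]$ and $[0,e']$. Put $c=\cos\theta$ and add one dummy anchor at $e+e'$, with score prior

$$\pi_*=e^{c}\,\frac{1-2c}{1+2c}>0 .$$

Let $s=0$. Then $T(z)-z$ is a positive multiple of $\sum_k\pi_k(m_k-z)\exp(-\|z-m_k\|^2/2)$. On the first bisector, the normal components contributed by $0$ and $e$ cancel. Those contributed by $e'$ and $e+e'$ also cancel, because

$$(c-\tfrac12)\exp\!\big(-\tfrac12(c-\tfrac12)^2\big)+\pi_*(c+\tfrac12)\exp\!\big(-\tfrac12(c+\tfrac12)^2\big)=0 .$$

The second bisector behaves in the same way. By Lemma A.2, the noiseless readout is Bayes for the declared loss at every $\beta$.

For any $s>0$, Theorem 2.4 says that a successful padding exists only if $\theta/\pi$ is rational. Thus for almost every such triangle, one dummy class suffices without noise, and no finite number suffices with it.

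## 4 CONCLUSION AND LIMITATIONS

**Conclusion.** One positive noise level turns Bayes optimality of a tied readout into mirror symmetry. The admissible geometries are built from axes and reflection orbits. They include attributes, rankings and cyclic labels, and exclude generic semantic frames. For other geometries, Eq. (1) shows that decoding $T(\mu^\star)$ in place of $\mu^\star$ is optimal for the declared loss. This is the calibrated decoding of Nowak-Vila et al. (2019), and it gives up the tied mean readout.

**Limitations.** The results concern population optima with finitely many labels and fixed isotropic covariance. They do not cover learned covariances. Theorem 2.3(c) assumes optimality at every $\beta$, whereas parts (a) and (b) need only one value. Theorem 2.4 does not treat dummy anchors outside the affine hull.

## AI USE STATEMENT

An AI system wrote this paper, including its proofs. They have not been machine-checked.

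## REFERENCES

Anonymous. Declared geometry: A geometric prior bottleneck. ICLR submission, 2027.

M. Blondel. Structured prediction with projection oracles. arXiv:1910.11369, 2019.

M. L. Eaton and M. D. Perlman. Reflection groups, generalized Schur functions, and the geometry of majorization. *Annals of Probability*, 5, 1977.

A. J. Engler and A. Prestel. *Valued Fields*. Springer, 2005.

J. Fei and J. Luo. Common geodesics do not guarantee Fisher consistency of the structured SVM: Minimal counterexamples and a tree-metric classification. arXiv:2608.27203, 2026.

I. M. Gelfand and V. V. Serganova. Combinatorial geometries and torus strata on homogeneous compact manifolds. *Russian Mathematical Surveys*, 42, 1987.

J. E. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

N. Lambert and Y. Shoham. Eliciting truthful answers to multiple-choice questions. *ACM EC*, 2009.

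R. E. Langer. On the zeros of exponential sums and integrals. *Bulletin of the AMS*, 37:213–239, 1931.

T. Liang and J. Davis. Inducing neural collapse to a fixed hierarchy-aware frame for reducing mistake severity. *ICCV*, 2023.

A. Nowak-Vila, F. Bach, and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

A. Nowak-Vila, A. Rudi, and F. Bach. On the consistency of max-margin losses. arXiv:2105.15069, 2021.

F. Pakovich and M. Muzychuk. Solution of the polynomial moment problem. *Proceedings of the LMS*, 99, 2009.

J. F. Ritt. Algebraic combinations of exponentials. *Transactions of the AMS*, 31:654–679, 1929.

Y. Zhang. Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity. arXiv:2609.15048, 2026.

## A APPENDIX

### A.1 Notation

| Symbol | Meaning |
|---|---|
| $M$, $P$ | anchors and their convex hull |
| $\eta$, $\bar m$ | label distribution and expected anchor |
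| $\beta$, $s$ | compression strength and posterior noise level |
| $F$, $A$, $A_s$ | normalizer, its logarithm, and the smoothed logarithm |
| $T$ | map from the optimal mean to $\bar m$ |
| $H$, $n$, $\sigma$ | hyperplane, unit normal, and reflection |

Other symbols are local to each proof.

### A.2 Proofs and theoretical analysis

#### A.2.1 The reflection principle

**Proof of Theorem 2.2(a).** If Eq. (2) holds, then $\partial_nA(z+tn)+\partial_nA(z-tn)$ is independent of $z\in H$. Averaging shows that $\partial_nA_s$ is constant on $H$.

For the converse, average $\partial_nA$ over the normal component of the noise only. This gives a bounded continuous function on $H$ whose Gaussian convolution within $H$ is constant. The Fourier transform of a Gaussian has no zeros, so the function itself is constant. After restricting to a line in $H$ and rescaling the normal coordinate, it suffices to prove the following.

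**Claim.** *Let $F(x,t)=\sum_hf_h(x)e^{ht}$ be a finite positive combination of exponentials with real frequencies, and let $\gamma(t)=e^{-t^2/2}$. If*

$$I(x)=\int_{\mathbb R}\gamma(t)\,\frac{\partial_tF(x,t)}{F(x,t)}\,dt$$

*is constant for real $x$, then $Q(x,t)=F(x,t)/F(x,-t)$ is independent of $x$.*

*Step 1: Dirichlet series.* Let $\mathcal D$ consist of the series $\sum_jc_je^{-\lambda_j\zeta}$ that converge absolutely for large $\operatorname{Re}\zeta$, where the real exponents are finite in number or increase to infinity. Each nonzero element is asymptotic to its first term as $\operatorname{Re}\zeta\to\infty$, uniformly in $\operatorname{Im}\zeta$. Each element is almost periodic on vertical lines far to the right.

Substituting finitely many elements that tend to zero into a convergent power series gives another element. Hence $\mathcal D$ is a field, valued by the first exponent, and the implicit function theorem makes it Henselian. A Henselian field with divisible value group and algebraically closed residue field of characteristic zero is algebraically closed (Engler & Prestel, 2005). So $\mathcal D$ is algebraically closed.

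*Step 2: Strips, boxes and branches.* Consider two nonzero finite sums

$$G^\pm(\zeta,t)=\sum_ha_h^\pm(\zeta)e^{ht},\qquad a_h^\pm\in\mathcal D,\quad h\in\mathbb R .$$

For either sum, let $\lambda_h$ be the first exponent of $a_h$. Call $\kappa$ a *slope* if $\max_h(h\kappa-\lambda_h)$ is attained at least twice for one of the sums. There are finitely many slopes.

For large constants $B,R$ and $\operatorname{Re}\zeta>R$, the *strips* $|\operatorname{Re}(t-\kappa\zeta)|<B$ are disjoint. Outside them, one term of each sum exceeds twice the total modulus of the others. There $G^\pm$ have no zeros, and their logarithmic $t$-derivatives are bounded.

Within a strip write $t=\kappa\zeta+u$. After division by an exponential in $\zeta$, each $G^\pm$ converges to a nonzero exponential sum $g^\pm(u)$ as $\operatorname{Re}\zeta\to\infty$, uniformly on $|\operatorname{Re}u|\le B$. Choose a horizontal segment across this strip that avoids the zeros of $g^+g^-$. By almost periodicity, it belongs to a two-sided sequence of horizontal segments on which $|g^\pm|$ are uniformly bounded below, with gaps bounded above and below. Call these segments *cuts*, and the rectangles between them *boxes*.

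After increasing $R$, the logarithmic derivatives of $G^\pm$ are uniformly bounded on all box boundaries. The number of zeros in a box is therefore independent of $\zeta$ and uniformly bounded. The power sums of those zeros,

$$\frac1{2\pi i}\oint u^k\,\frac{\partial_uG^\pm}{G^\pm}\,du,$$

are holomorphic for $\operatorname{Re}\zeta>R$ and belong to $\mathcal D$. By Step 1, for $\operatorname{Re}\zeta$ large depending on the box, the zeros are *branches*

$$t=\kappa\zeta+\psi(\zeta),\qquad \psi\in\mathcal D\text{ bounded}.$$

The *order* of a branch is its multiplicity in $G^+$ minus its multiplicity in $G^-$. If every branch in a box has order zero, the two families of power sums agree on the whole half-plane $\operatorname{Re}\zeta>R$. Then $G^+/G^-$ has no zero or pole in that box for any such $\zeta$.

*Step 3: Gaussian residues cannot cancel.* Suppose $G^-(\zeta,t)=G^+(\zeta,-t)$. Choose the cuts for opposite nonzero slopes symmetrically. Let $\Gamma_\zeta$ be a contour from $-\infty$ to $+\infty$, real at both ends, that crosses each strip along one fixed cut, again chosen symmetrically. Then

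$$J(\zeta)=\int_{\Gamma_\zeta}\gamma(t)\,\frac{\partial_tG^+}{G^+}\,dt$$

is holomorphic for $\operatorname{Re}\zeta>R$. Assume that

$$J(\zeta)+2\pi i\sum_jn_j\gamma(t_j(\zeta))\quad\text{is constant} \tag{3}$$

for finitely many branches $t_j$ and integers $n_j$. Since $\gamma$ is even, we may take the $t_j$ to have nonnegative slopes. We show that *every branch of positive slope below $\Gamma_\zeta$, other than the $t_j$, has order zero*.

For a branch $t$ of positive slope, define the integer

$$N(t)=\sum_{j:\,t_j=t}n_j-\operatorname{ord}(t)\,\mathbf 1\{t\text{ lies below }\Gamma_\zeta\}.$$

It suffices to show that $N\equiv0$. Otherwise, let $\kappa>0$ be the largest slope on which $N$ is not identically zero. Let $\mathcal B$ be the highest box of that slope containing a branch with $N\ne0$, and let $\operatorname{Im}u=\theta$ be its lower cut.

Fix $\operatorname{Re}\zeta$ so large that all branches in $\mathcal B$ and in the boxes of the $t_j$ are defined. Let $Y=\operatorname{Im}\zeta\to+\infty$. Move the contour so that it crosses each strip of nonzero slope along a cut nearest the real $t$-axis, keeping the symmetry. The new integral is $O(1)$.

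The contour moves down in strips of positive slope and up in those of negative slope. Substituting $-t$ for $t$ in the latter, the residue theorem gives

$$J=O(1)-2\pi i\sum\operatorname{ord}(t)\gamma(t),$$

where the sum runs over the crossed zeros and poles of $G^+/G^-$ in strips of positive slope.

Insert this in Eq. (3). Boxes of larger slope, and boxes above $\mathcal B$, contribute nothing, by the choice of $\mathcal B$ and the end of Step 2. Outside $\mathcal B$ there remain $O(Y)$ terms, each with $|\operatorname{Im}t|\le\kappa Y+\theta$. Therefore

$$\Big|\sum_{t\in\mathcal B}N(t)\gamma(t)\Big|\le O(Y)\exp\big(\kappa^2Y^2/2+\kappa\theta Y\big). \tag{4}$$

We now contradict this bound. Choose $\zeta_0$ far to the right so that two branches in $\mathcal B$ have equal $\operatorname{Im}\psi(\zeta_0)$ only if they differ by a real constant. This excludes only a nowhere dense set of points.

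Among the branches in $\mathcal B$ with $N\neq0$, let $\theta'>\theta$ be the largest value of $\operatorname{Im}\psi(\zeta_0)$. The branches attaining it are one branch $t_*$ and possibly some translates $t_*+c$, with $c>0$ in a finite set independent of $\zeta_0$. We have

$$|\gamma(t_*+c)/\gamma(t_*)|\le e^{-c\operatorname{Re}t_*}.$$

So if $\operatorname{Re}\zeta_0$ is large, these terms sum to at least $|\gamma(t_*)|/2$ in modulus on the whole vertical line through $\zeta_0$.

By almost periodicity, this line contains a sequence with $Y\to\infty$ along which $\psi(\zeta)\to\psi(\zeta_0)$ for every branch in $\mathcal B$. Along it,

$$|\gamma(\kappa\zeta+\psi(\zeta))|=\exp\big(\kappa^2Y^2/2+\kappa Y\operatorname{Im}\psi(\zeta_0)+o(Y)\big).$$

The left side of Eq. (4) is thus $\exp(\kappa^2Y^2/2+\kappa\theta'Y+o(Y))$. This is impossible, since $\theta'>\theta$.

*Step 4: Cancellation as $\operatorname{Re}x\to\pm\infty$.* Take $G^+(\zeta,t)=F(\pm\zeta,t)$. The limits $g^\pm$ are positive on the real line, so $\Gamma_\zeta$ may use the cuts $\operatorname{Im}u=0$. For real $\zeta$ we then have $J(\zeta)=I(\pm\zeta)$. Hence Eq. (3) holds with no $t_j$.

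By Step 3, all branches of positive slope below the contour have order zero. Complex conjugation gives the same conclusion above it. Consequently $Q(x,\cdot)$ has no zero or pole in $\operatorname{Re}t\ge B$ when $\pm\operatorname{Re}x>R$.

*Step 5: Cancellation near a finite point.* Fix $x_0\in\mathbb C$ and take $G^+(\zeta,t)=F(x_0+e^{-\zeta},t)$. We obtain Eq. (3) by analytic continuation.

Let $\Omega\subset\mathbb C$ be the set where $f_h\ne0$ for both the largest and the smallest $h$. Its complement is discrete. On a small disc about any point of $\Omega$, the zeros of $F(x,\cdot)$ stay in a fixed strip and avoid a fixed system of cuts, as in Step 2. In each box they are the roots of a monic polynomial with holomorphic coefficients.

Cover $\Omega$ by countably many such discs. Outside a countable set $E$, the zeros are locally holomorphic with constant multiplicities, and they continue along every path. The set $\Omega\setminus E$ is path connected.

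On each disc, the integral of $\gamma\,\partial_tF/F$ along a contour through a fixed cut is holomorphic in $x$. On overlapping discs, two such integrals differ by finitely many residues $2\pi i\,n_j\gamma(t_j(x))$. Now continue the identity $I=\text{const}$ along a path in $\Omega\setminus E$ from the real axis into $0<|x-x_0|<e^{-R}$. This gives Eq. (3) with finitely many germs of zeros $t_j$. As we continue further to the right in $\zeta$, they stay in their boxes and become branches.

By Step 3, only finitely many branches of positive slope below the contour have nonzero order. But $G^\pm$ are $2\pi i$-periodic in $\zeta$. If $t(\zeta)$ is a branch of positive slope, the functions $t(\zeta-2\pi ik)$ are distinct branches of the same order, and they lie below the contour for all large $k$. So all these orders vanish. Hence $Q(x,\cdot)$ has no zero or pole in $\operatorname{Re}t\ge B$ when $0<|x-x_0|<e^{-R}$, with $B,R$ depending on $x_0$.

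*Step 6: Exchanging the variables.* Apply Step 2 to $F(x,t)$ and $F(x,-t)$, now with $t$ as the parameter and $x$ as the unknown. Suppose a branch $x(t)$ has nonzero order. It is nonconstant, since a power of $x-x_0$ divides $F(x,t)$ exactly when it divides $F(x,-t)$.

For $t$ outside a discrete set, the multiplicities along this curve are therefore the same in the $t$-direction as in the $x$-direction. Thus $t$ is a zero or pole of $Q(x(t),\cdot)$ for arbitrarily large real $t$. As $t\to+\infty$, either $\operatorname{Re}x(t)\to\pm\infty$, or $x(t)$ tends to some $x_0$ and eventually differs from it. This contradicts Step 4 or Step 5.

So for large real $t$, the exponential sums $F(\cdot,t)$ and $F(\cdot,-t)$ have the same zeros with multiplicity. By Hadamard factorization, their ratio is $Ce^{\alpha x}$. It has a finite nonzero limit as $x\to+\infty$, so $\alpha=0$. Analyticity extends $\partial_xQ=0$ to all real $t$. ∎

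**Proof of Theorem 2.2(b).** Write $H=\{\langle n,z\rangle=b\}$. Group the anchors by the lines $\Lambda=v_\Lambda+\mathbb Rn$ that contain them, where $v_\Lambda\perp n$. For $z'\perp n$,

$$F(z'+(b+t)n)=\sum_\Lambda e^{\langle v_\Lambda,z'\rangle}f_\Lambda(t),\qquad f_\Lambda(t)=\sum_{m_k\in\Lambda}w_ke^{\langle n,m_k\rangle(b+t)}.$$

Distinct exponentials are linearly independent, so Eq. (2) gives a single function $q$ with

$$f_\Lambda(t)=q(t)f_\Lambda(-t)\quad\text{for every }\Lambda. \tag{5}$$

If $h_-\le h_+$ are the extreme heights $\langle n,m_k\rangle$ on $\Lambda$, then $t^{-1}\log q(t)\to h_++h_-$ as $t\to\infty$. All lines therefore have the same midrange. Reflection at that height exchanges the extreme anchors of every line, so it preserves $P$. ∎

#### A.2.2 Classification and repair

Call two anchors *neighbors* if their midpoint is strictly closer to them than to every other anchor. This defines the Gabriel graph, which is connected. Indeed, for a non-neighboring pair, some third anchor is closer to each than they are to one another, and we induct on distance. If all anchor triangles are acute, every pair is neighboring.

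Neighbors share a wall, since their bisector meets $\operatorname{int}P$ at points arbitrarily close to their midpoint.

**Lemma A.1.** *Suppose the unpadded readout is Bayes for $L$, with any positive score priors and $s>0$. Suppose exactly two labels $i,j$ have maximal score at a point $z$ with $T(z)\in\operatorname{int}P$. Let $H$ be the hyperplane on which their scores tie. Then $L(i,k)-L(j,k)=\ell(m_k)$ for an affine function $\ell$ vanishing on $T(H)$, and Eq. (2) holds for $H$.*

*Proof.* The row difference is orthogonal to every $\eta$ with $\bar m=T(z)$. Some such $\eta$ has full support, so the row difference annihilates every affine dependence among the anchors. It is therefore given by an affine function $\ell\neq0$.

The same argument at nearby points gives $\ell\circ T=0$ on an open subset of $H$, and hence on $H$ by analyticity. Since $\nabla A_s$ is bounded and $\beta>0$, Eq. (1) shows that $\ell$ is bounded on $H$. Its gradient is thus a nonzero multiple of $n$. So $\partial_nA_s$ is constant on $H$, and Theorem 2.2 applies. ∎

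**Lemma A.2.** *Allow padding and any $s\geq0$. If $T(H)\subset H$ for the hyperplane $H$ of every wall, the readout is Bayes for the declared loss.*

*Proof.* The function $t\mapsto\langle n,T(z+tn)\rangle$ is strictly increasing, so $T$ preserves both open sides of each such $H$. Within $P$, the Voronoi cell of $m_k$ is cut out by its walls. If $m_k$ is not nearest to $\bar m\in P$, one of these walls strictly separates $\bar m$ from $m_k$. It also separates $\mu^\star$ from $m_k$, so $k$ is not predicted. ∎

**Proof of Theorem 2.3, necessity in (a) and (c).** In (a), Lemma A.1 applies at the midpoint of each neighboring pair, because $T(P)\subset\operatorname{int}P$. In (c), it applies to every facet between maximal-score regions, because any fixed $z$ has $T(z)\in\operatorname{int}P$ for small $\beta$.

In either case we obtain a connected graph on the labels, whose edges give hyperplanes satisfying Eq. (2). Call these hyperplanes *active*. If $F$ factors as $F_1(\langle n,z\rangle)F'(z')$, then $M$ and $\pi$ split off an axis. The other factor inherits Eq. (2) on its own active hyperplanes. By induction on dimension, we may assume that no such splitting exists.

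Put the origin at the centroid of $P$. By Theorem 2.2(b), $P$ is invariant under the linear reflection parallel to each active hyperplane. In Eq. (5), each line has extreme heights $\pm r_\Lambda$. We next show that all active hyperplanes share a point.

*Uniform priors.* Let $S$ be the set of heights on a line. Up to a constant factor, $f_\Lambda$ equals

$$f_S(t)=\sum_{h\in S}e^{h(b+t)-h^2/2}.$$

Equation (5) gives $q(+\infty)=e^{2br_\Lambda}$. If $b\ne0$, all lines therefore have the same $r_\Lambda=r$.

Suppose also that two height sets $S,S'$ differ. Then $f_S-f_{S'}$ satisfies Eq. (5) and has coefficients $\pm e^{hb-h^2/2}$. Since $q(+\infty)$ is finite and nonzero, its extreme frequencies are $\pm r'$ for some $r'<r$. This gives $q(+\infty)=e^{2br'}$, a contradiction. Thus $b\ne0$ makes all height sets equal, and $F$ splits. Every active hyperplane must pass through the origin.

*Arbitrary priors.* Suppose two distinct active hyperplanes have normal $n$. For $v\perp n$, the function $\partial_vA$ is invariant under both reflections, so it is periodic along $n$. It also has a limit along each line in direction $n$, so it is constant on that line. Then $F$ splits. Hence each direction has at most one active hyperplane.

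Given an active $H$, choose a line $\Lambda$ that projects to a vertex of the projection of $P$ along $n$. If it holds one anchor, then $f_\Lambda$ is constant. Otherwise, consecutive anchors on $\Lambda$ share facets normal to $n$, at distinct heights. This is because each of them wins somewhere, and far out in a direction exposing $\Lambda$ only these anchors compete. So $\Lambda$ holds exactly two anchors, they tie on $H$, and $f_\Lambda$ is even.

In both cases $q\equiv1$, so $F\circ\sigma=F$. The function $F$ is strictly convex and coercive, and its unique minimizer lies on every active hyperplane.

*Conclusion.* By connectivity, all scores tie at the common point $z_0$. Up to a common term, the scores are then $\langle m_k,z-z_0\rangle$. Each class wins strictly somewhere, so every anchor is a vertex of $P$.

The linear reflection attached to a graph edge therefore permutes $M$ and exchanges the two endpoints. These reflections generate a finite transitive group, so $M$ is a reflection orbit. All anchor norms agree, which gives $\pi_k\propto e^{-\langle m_k,z_0\rangle}$.

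**Sufficiency.** First take an orbit centered at the origin, with uniform priors, and write $T_0$ for its map. The function $A_s$ is group-invariant. Thus $T_0$ preserves each mirror and, by monotonicity, its two open sides.

Every closed chamber contains exactly one point of an orbit (Humphreys, 1990, Section 1.12). An anchor nearest to a point of an open chamber must lie in its closure, since otherwise a reflection would give a closer one. So every Voronoi facet lies in a mirror. Hence $z$ and $T_0(z)$ have the same nearest anchors, and the readout is Bayes for the declared loss.

If $\pi_k\propto e^{-\langle m_k,z_0\rangle}$, then $T(z)=T_0(z-z_0)+\beta z_0/(1+\beta)$. The readout is therefore Bayes for

$$L(j,k)=-\Big\langle m_j,\ m_k-\frac{\beta z_0}{1+\beta}\Big\rangle .$$

On an axis $h_1<\dots<h_N$ with decision thresholds $b_1<\dots<b_{N-1}$, take

$$L(j,k)=\sum_{r<j}\big(T(b_r)-h_k\big).$$

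Label $j$ is Bayes exactly when $T(b_{j-1})\le\bar m\le T(b_j)$, with the missing inequality omitted at either end. Since $T$ is increasing, this is the readout.

On a product, both $T$ and the readout act factor by factor, so we add the losses. Any two rows differ by a nonconstant affine function of $m_k$, so they are distinct.

**Necessity in (b).** By (a), $M$ is a product. For the declared loss, the function $\ell$ of Lemma A.1 vanishes exactly on $H$. So $T(H)\subset H$ for each bisector of neighbors.

Suppose an axis has at least three points, and put its origin midway between the top two. Its normalizer satisfies $F(t)<F(-t)$ for $t>0$. Gaussian integration by parts gives $A_s'(0)=s^{-1}\mathbb E[\xi A(s\xi)]<0$, contradicting $T(0)=0$. So every nontrivial axis has two points, and the product is a reflection orbit. ∎

**Proof of Theorem 2.4.** Suppose $W_M$ is finite. Neighbors share walls and form a connected graph, so $M$ lies in one orbit. Padding to that orbit makes $T$ equivariant, and Lemma A.2 applies.

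Conversely, suppose some padding works. Take a wall between labels $i,j$, with hyperplane $H$, and a point of its relative interior in $\operatorname{int}P$. Near this point, $T^{-1}$ maps the two sides of $H$ into the Voronoi cells of $i$ and $j$ respectively. By continuity it maps an open piece of $H$ into $H$. The image is open in $H$, by invariance of domain.

Thus $\partial_nA_s$ is constant on an open piece of $H$, and hence on $H$. By Theorem 2.2(b), the convex hull of the padded anchors is symmetric in a hyperplane parallel to $H$. This polytope has a finite symmetry group, so the linear parts of the wall reflections generate a finite group. All wall hyperplanes contain the center of the sphere, so $W_M$ is finite. ∎

#### A.2.3 Worst-case excess risk

**Proof of Proposition 2.1.** Let $j$ be predicted and let $i$ be a Bayes label. The function $\Delta(z)=\|z-m_j\|^2-\|z-m_i\|^2$ is affine, and the excess risk is $\Delta(\bar m)$. We have $\Delta(\mu^\star)\le0$ and $\Delta\le D^2$ on $P$. Equation (1) gives $\Delta(\bar m)\le D^2/(1+\beta)$.

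For sharpness, let $m_1,\dots,m_N$ form a regular simplex of small edge $\varepsilon$, and place $m_0$ at distance $D$ from each. Take $\mu$ just on the $m_0$ side of the midpoint of $[m_0,m_1]$, and choose $\eta$ with $\bar m=T(\mu)$. The readout predicts $0$.

Define $\Delta$ with $j=0$ and $i=1$. Then $\Delta(\mu)$ is arbitrarily close to zero, and $\Delta(m_k)\ge D^2-\varepsilon^2$ for $k\ge1$. By the arithmetic–geometric mean inequality, the softmax weight of label $0$ at $\mu+s\xi$ is at most $e^V/N$, where $V$ is its score minus the average of the others. The variable $V$ is Gaussian, with mean and variance bounded uniformly in $N$. So the expected weight of label $0$ tends to zero. Letting $N\to\infty$ and $\varepsilon\to0$ in Eq. (1) proves the claim. ∎

### A.3 Related work

**Geometric bottlenecks.** The objective, its first-order condition and the guarantee for orthogonal frames are due to Anonymous (2027). That paper proves no converse. Theorem 2.3 supplies one and identifies every other finite geometry that works. The upper bound in Proposition 2.1 holds for any fixed covariance, and for orthogonal frames it improves their excess-error bound $\min\{1,2/\beta\}$ to $1/(1+\beta)$.

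**Consistency of argmax decoding.** Nowak-Vila et al. (2019) observe that MAP decoding of a conditional random field need not be calibrated to any loss. They and Blondel (2019) obtain consistency by changing the decoder. Nowak-Vila et al. (2021) and Fei & Luo (2026) study which losses admit consistent max-margin surrogates. These works use deterministic scores, so they do not encounter the Gaussian average treated here. Our starting observation, that Bayes regions have flat boundaries, is standard in elicitation (Lambert & Shoham, 2009).

**Reflection groups.** The sufficiency argument uses the classical relation between invariant convex functions and chambers (Eaton & Perlman, 1977). The condition in Theorem 2.4 resembles the description of Coxeter matroid polytopes by their edge reflections (Gelfand & Serganova, 1987). Our condition involves only those edges whose Voronoi facets enter the polytope.

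**Zeros of exponential sums.** Steps 1 and 2 follow classical ideas of Ritt (1929) and the theory surveyed by Langer (1931). Continuing an integral to obtain relations among branches is also the method of the polynomial moment problem (Pakovich & Muzychuk, 2009). Zhang (2026) uses non-cancellation among zeros of a moment generating function to characterize Gaussian inputs through the MMSE. To our knowledge, the single-noise-level reflection principle and its consequences for stochastic encoders are new.
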